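# The Price of Unpenalized Parameters in Convex Lipschitz Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We study empirical risk minimization for convex 1-Lipschitz losses when $d$ parameters range over the unit ball without penalty and the others carry a ridge penalty of strength $\lambda$. Every such minimizer has expected excess regularized risk $O\big(1/\sqrt n+d/n+\sqrt d/(\lambda n)\big)$. For $d\le n$ and $\lambda\ge n^{-1/2}$ this is the worst-case rate up to universal constants. When the penalized parameters also lie in the unit ball and $\lambda$ is tuned optimally, the worst-case sample complexity for small excess risk $\alpha$ is $\Theta(\sqrt d/\alpha^2+d/\alpha)$.

**Keywords** Stability · Partial regularization · Stochastic convex optimization

## 1 Introduction

Bousquet and Elisseeff (2002) and Shalev-Shwartz et al. (2009) show that a ridge penalty makes convex empirical risk minimization stable, and that the excess regularized risk is then $O(1/(\lambda n))$ in any dimension. Feldman (2016) and Carmon et al. (2024) show that without a penalty the worst-case excess risk on the $d$-dimensional unit ball is $1/\sqrt n+d/n$, up to logarithms. Many algorithms lie between these cases, because they exempt an offset or a parametric component from the penalty (see De Vito et al. 2004). Hush et al. (2007) introduced graphical learning algorithms to treat them. Their method fixes the unpenalized parameters, applies a stability bound, and takes a union bound over a net. Foster et al. (2019) give related bounds for stable hypothesis sets.

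The tail bounds for uniformly stable algorithms have since been improved by Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026a), and they are now optimal (Dewasurendra 2026). Even with these bounds, the union bound multiplies the stability term $1/(\lambda n)$ by $d\log n$. This leaves open what an unpenalized parameter really costs. One might hope that the costs of the penalized and unpenalized parts simply add.

We show that for convex Lipschitz losses, with $d\le n$ and $\lambda\ge n^{-1/2}$, the correct multiplier is $\sqrt d$, with no logarithm. The two costs therefore do not add. We also construct a single problem on which no choice of $\lambda$ removes their interaction. Section 2 states the results, Sect. 3 proves them, and Sect. 4 discusses what remains open.

## 2 Results

Let $H$ be a separable real Hilbert space with closed unit ball $B_H$, and let $\mathcal U$ be the closed Euclidean unit ball of $\mathbb R^d$, $d\ge1$. We write points of $\mathbb R^d\times H$ as $f=(u,s)$, with $\|f\|^2=\|u\|^2+\|s\|^2$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

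**Definition 2.1** A *convex problem with $d$ free parameters* consists of

- a nonempty closed convex set $\mathcal F\subset\mathcal U\times H$,
- a probability measure $P$ on a measurable space $Z$, and
- a measurable loss $L:(\mathbb R^d\times H)\times Z\to\mathbb R$ that is convex and 1-Lipschitz in its first argument, with $L(0,\cdot)$ integrable.

We identify a sample with its empirical measure. For a probability measure $Q$ and $\lambda>0$ put
$$\mathcal R_{L,Q}(f):=\mathbb E_{z\sim Q}L(f,z),\qquad \mathcal R_{Q,\lambda}(u,s):=\mathcal R_{L,Q}(u,s)+\lambda\|s\|^2 .$$
The partially regularized learning strategy is
$$A_{T,\lambda}:=\arg\min_{f\in\mathcal F}\mathcal R_{T,\lambda}(f),\qquad T\in Z^n .$$
This set is nonempty by weak compactness. On product sets $\mathcal F$ the strategy is graphical in the sense of Hush et al. (2007, Example 2.2). A learning algorithm is any measurable selection $\hat A_{T,\lambda}\in A_{T,\lambda}$. Define
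$$\varepsilon(n,d,\lambda):=\frac1{\sqrt n}+\frac dn+\frac{\sqrt d}{\lambda n}.$$

**Theorem 2.2** *For every convex problem with $d$ free parameters, every $n\ge1$ and $\lambda>0$, and every selection $\hat A$,*
$$\mathbb E_{T\sim P^n}\mathcal R_{P,\lambda}(\hat A_{T,\lambda})-\min_{\mathcal F}\mathcal R_{P,\lambda}\le C\,\varepsilon(n,d,\lambda).$$

All three terms are necessary, however ties are broken.

**Theorem 2.3** *Let $d\le n$ and $\lambda\ge n^{-1/2}$. There is a convex problem with $d$ free parameters, finite $Z$, $\dim H\le Cn$ and $\mathcal F=\mathcal U\times B_H$, for which every selection satisfies*
$$\mathbb E_{T\sim P^n}\mathcal R_{P,\lambda}(\hat A_{T,\lambda})-\min_{\mathcal F}\mathcal R_{P,\lambda}\ge c\,\varepsilon(n,d,\lambda).$$
*The same holds with $\mathcal F=\mathcal U\times H$.*

*Remark 2.4* For a $\beta$-uniformly stable algorithm with bounded loss, the optimal deviance bound at confidence $1-e^{-t}$ has order $\beta t+\sqrt{t/n}$ (Nguyen-Cung and Nguyen 2026a). On $\mathcal U\times B_H$ with $\lambda\ge n^{-1/2}$, the covering argument of Hush et al. (2007) uses $t$ of order $d\log n$ and gives
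$$\frac{d\log n}{\lambda n}+\sqrt{\frac{d\log n}{n}} .$$
The excess risk bounds of Nguyen-Cung and Nguyen (2026b) for unstable minimizers assume quadratic growth or a Polyak–Łojasiewicz condition for the empirical objective. Neither is available in the $u$ directions.

The next theorem concerns the unregularized risk, where $\lambda$ must be traded against the bias that it causes.

**Theorem 2.5** *Let $d\le n$ and $\lambda_*:=\max\{d^{1/4}/\sqrt n,\ d/n\}$.*

*(i) For every convex problem with $d$ free parameters and $\mathcal F\subset\mathcal U\times B_H$, every selection satisfies*
$$\mathbb E\,\mathcal R_{L,P}(\hat A_{T,\lambda_*})-\min_{\mathcal F}\mathcal R_{L,P}\le C\lambda_* .$$

*(ii) There is one such problem, with finite $Z$, $\dim H\le Cn$ and $\mathcal F=\mathcal U\times B_H$, for which with probability at least $1/8$*
$$\mathcal R_{L,P}(f)-\min_{\mathcal F}\mathcal R_{L,P}\ge c\lambda_*\qquad\text{for all }\lambda>0\text{ and all }f\in A_{T,\lambda}.$$

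*Remark 2.6* If $n<d$, part (ii) can be applied to $n$ of the free parameters and gives a constant lower bound. Hence, for $\alpha$ below a universal constant, the worst-case sample size needed for expected excess risk $\alpha$ on the unit balls is
$$\Theta\big(\sqrt d/\alpha^2+d/\alpha\big).$$
The lower bound holds even if $\lambda$ is chosen with knowledge of both $T$ and $P$.

For example, let $d=\sqrt n$. The penalized part alone can be learned at rate $n^{-1/2}$, and so can the unpenalized part alone. Together they give $n^{-1/4}$ at the usual choice $\lambda=n^{-1/2}$, and $n^{-3/8}$ at the best choice. Penalizing all parameters restores $n^{-1/2}$.

*Remark 2.7* Suppose that $\|u\|\le\rho$ and that the loss is $L_u$-Lipschitz in $u$ and $L_s$-Lipschitz in $s$. After rescaling, the bound of Theorem 2.2 becomes
$$C\Big(L_u\rho\Big(\frac1{\sqrt n}+\frac dn\Big)+\frac{L_s^2\sqrt d}{\lambda n}\Big).$$
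Thus a bounded offset introduces no factor $\log n$ for any convex Lipschitz loss. For losses of linear predictors, such as the hinge loss, Rademacher complexity bounds are also available. Our lower bounds do not concern that special case.

## 3 Proofs

*Proof of Theorem 2.2* Write $\varepsilon=\varepsilon(n,d,\lambda)$ and $\hat A_T=\hat A_{T,\lambda}$.

We first reduce to finite $Z$. We may assume that $L(0,\cdot)=0$. Comparison with a fixed point of $\mathcal F$ shows that $\hat A_T$ is bounded uniformly in $T$. Suppose the theorem holds for finitely supported measures, and apply it to the empirical measure $P_M$ of $M$ draws from $P$. We have $\mathbb E\min\mathcal R_{P_M,\lambda}\le\min\mathcal R_{P,\lambda}$. With probability tending to one as $M\to\infty$, the $n$ training points and a test point sampled from $P_M$ come from distinct draws, and they are then i.i.d. with law $P$. The general case follows in the limit. From now on $Z$ is finite.

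We next separate a linear part from a nonnegative part, following Carmon et al. (2024). For each probability measure $Q$ fix a minimizer $f_Q=(u_Q,s_Q)$ of $\mathcal R_{Q,\lambda}$ on $\mathcal F$. By the first-order optimality condition and the sum rule, we can also fix subgradients $g^Q_z$ of $L(\cdot,z)$ at $f_Q$ such that
$$\langle\mathbb E_Qg^Q_z+2\lambda(0,s_Q),\,f-f_Q\rangle\ge0,\qquad f\in\mathcal F.$$
They have norm at most one. The function
$$D^Q_z(f):=L(f,z)-L(f_Q,z)-\langle g_z^Q,f-f_Q\rangle$$
is nonnegative and 2-Lipschitz. For $f=(u,s)\in\mathcal F$ we have
$$\mathcal R_{Q,\lambda}(f)-\mathcal R_{Q,\lambda}(f_Q)=\mathbb E_QD^Q_z(f)+J_Q(f),\qquad J_Q(f)\ge\lambda\|s-s_Q\|^2, \tag{1}$$
where $J_Q(f):=\langle\mathbb E_Qg_z^Q,f-f_Q\rangle+\lambda\|s\|^2-\lambda\|s_Q\|^2$. Write $D_z:=D_z^P$.

Let $V$ be an i.i.d. sample of size at least $n$, and put $\xi:=\mathbb E_Vg^P_z-\mathbb E_Pg^P_z$. Then $\|\xi\|\le2$, $\mathbb E\|\xi\|^2\le1/n$, and
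$$\mathcal R_{V,\lambda}(f)-\mathcal R_{V,\lambda}(f_P)=\mathbb E_VD_z(f)+J_P(f)+\langle\xi,f-f_P\rangle. \tag{2}$$
Moreover,
$$|\langle\xi,f-f_P\rangle|\le\|\xi\|(2+\|s-s_P\|)\le\zeta+\tfrac12J_P(f),\qquad \zeta:=2\|\xi\|+\frac{\|\xi\|^2}{2\lambda},$$
and $\mathbb E\zeta\le2\varepsilon$. Since the left side of (2) is nonpositive at an empirical minimizer, we obtain
$$\mathbb E\,\mathbb E_TD_z(\hat A_T)\le2\varepsilon,\qquad \mathbb EJ_P(\hat A_T)\le4\varepsilon,\qquad \mathbb E\,\mathcal R_{V,\lambda}(f_V)\ge\mathcal R_{P,\lambda}(f_P)-2\varepsilon. \tag{3}$$
By (1) and (3), the quantity in the theorem is at most $\Delta+4\varepsilon$, where
$$\Delta:=\mathbb E\,\mathbb E_PD_z(\hat A_T).$$
It remains to prove $\Delta\le C\varepsilon$.

If $\hat A_T=(u,s)$, then (2) also gives $\lambda\|s-s_P\|^2\le2(2+\|s-s_P\|)$. Hence $\|s-s_P\|\le2+4/\lambda$, and
$$D_z(\hat A_T)\le a_{\max}:=8+8/\lambda .$$
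This settles the case $n<100$, so assume $n\ge100$.

Let $p(a)$ be the probability that $D_z(\hat A_T)>a$ for a fresh point $z$. Let $\hat p(a)$ be the same probability for a uniformly chosen point $z$ of $T$. Then
$$\Delta=\int_0^{a_{\max}}p(a)\,da,\qquad\int_0^\infty\hat p(a)\,da\le2\varepsilon. \tag{4}$$

We compare $p$ with $\hat p$ by deleting points from a larger sample. For $1\le j\le n$ put $N:=n+j$ and $b:=\lfloor N/j\rfloor$, so that
$$b\ge n/j,\qquad b-1\ge n/(2j).$$
Fix disjoint blocks $I_1,\dots,I_j\subset\{1,\dots,N\}$, each of size $b$. Let $\Omega$ be the family of sets that consist of one index from each block, and let $\mu$ be the uniform measure on $\Omega$. Draw $V=(z_1,\dots,z_N)\sim P^N$ and $G\sim\mu$ independently, and put
$$f_G=(u_G,s_G):=\hat A_{V\setminus G}.$$
Given $G$, the sample $V\setminus G$ has law $P^n$, and the points indexed by $G$ are independent of it.

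The first lemma finds a measure with weak correlations on an arbitrary family of deletions.

**Lemma 3.1** *Every nonempty $\mathcal G\subset\Omega$ supports a probability measure $\nu$ whose marginals $q_i:=\nu(i\in G)$ satisfy*
$$\operatorname{Var}_\nu\Big(\sum_{i\in G}y_i\Big)\le2\sum_iq_iy_i^2,\qquad y\in\mathbb R^N, \tag{5}$$
*and*
$$\tau\sum_{i\in W}q_i\le2\log\frac1{\mu(\mathcal G)}+\frac{e^\tau|W|}{b},\qquad \tau>0,\ W\subset\{1,\dots,N\}. \tag{6}$$

Property (5) is a form of spectral independence (Anari et al. 2020), and the trade between entropy and covariance is in the spirit of Eldan (2020). The proof uses the variational problem that defines the spectral norm of a hypergraph (Friedman and Wigderson 1995).

*Proof* Let $x$ maximize
$$F(x):=\sum_{G\in\mathcal G}\prod_{i\in G}x_i$$
over nonnegative vectors with $\sum_{i\in I_l}x_i^2=1$ for each $l$. Define $\nu(G):=F(x)^{-1}\prod_{i\in G}x_i$ on $\mathcal G$. For every $y$, the function
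$$t\mapsto\log F\big((x_ie^{ty_i})_i\big)-\frac12\sum_{l=1}^j\log\sum_{i\in I_l}x_i^2e^{2ty_i}$$
is maximal at $t=0$. Its first derivative vanishes there for all $y$, so $q_i=x_i^2$ on the blocks. Its second derivative at zero is
$$\operatorname{Var}_\nu\Big(\sum_{i\in G}y_i\Big)-2\sum_l\operatorname{Var}_{q^l}(y),$$
where $q^l:=(q_i)_{i\in I_l}$. This is nonpositive, which proves (5).

Write $\operatorname{Ent}$ for Shannon entropy. The constant vector gives $F(x)\ge\mu(\mathcal G)b^{j/2}$, while subadditivity of entropy gives
$$\log F(x)=\operatorname{Ent}(\nu)-\frac12\sum_l\operatorname{Ent}(q^l)\le\frac12\sum_l\operatorname{Ent}(q^l).$$
Hence $\sum_l(\log b-\operatorname{Ent}(q^l))\le2\log(1/\mu(\mathcal G))$. In each block, the Gibbs variational inequality yields
$$\tau\sum_{i\in W\cap I_l}q_i\le\log b-\operatorname{Ent}(q^l)+\log\Big(1+\frac{(e^\tau-1)|W\cap I_l|}b\Big).$$
Summing over $l$ proves (6). □

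We now show that few deleted points can look bad unless many points of $V$ do. Put
$$\Phi(a):=3+d\max\{0,\log(72/a)\}.$$

**Lemma 3.2** *Fix $V$ and 2-Lipschitz functions $\varphi_1,\dots,\varphi_N$ on $\mathcal F$. Let $a>0$, $\tau\ge1$ and $j\le(a\lambda n/24)^2$. Define*
$$X(G):=|\{i\in G:\varphi_i(f_G)>a\}|,\qquad Y(G):=|\{i\le N:\varphi_i(f_G)>a/2\}|.$$
*Then*
$$\mathbb E_\mu X\le\frac{4e^\tau}b\,\mathbb E_\mu Y+\frac{16\,\Phi(a)}\tau.$$

*Proof* Put $\eta:=a/24$, and cover $\mathcal U$ by $\mathcal N\le\max\{1,3/\eta\}^d$ balls of radius $\eta$. Fix one ball and an integer $m\ge1$. Let $\mathcal G$ consist of those $G$ for which $u_G$ lies in this ball, $X(G)=m$, and $4e^\tau Y(G)/b\le m$. We claim that
$$\mu(\mathcal G)\le e^{-\tau m/8}. \tag{7}$$

Assume that $\mathcal G$ is nonempty and take $\nu$ from Lemma 3.1. Put $\bar f=(\bar u,\bar s):=\mathbb E_\nu f_G\in\mathcal F$ and $\sigma^2:=\mathbb E_\nu\|f_G-\bar f\|^2$. Let $g_i$ be a subgradient of $L(\cdot,z_i)$ at $\bar f$. Optimality of $f_G$ and convexity give
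$$\lambda n(\|s_G\|^2-\|\bar s\|^2)\le\sum_{i\notin G}\big(L(\bar f,z_i)-L(f_G,z_i)\big)\le\sum_{i\notin G}\langle g_i,\bar f-f_G\rangle.$$
We average over $\nu$ and use $\mathbb E_\nu(f_G-\bar f)=0$. By Cauchy–Schwarz and (5), applied coordinatewise,
$$\lambda n\,\mathbb E_\nu\|s_G-\bar s\|^2\le\mathbb E_\nu\Big\langle\sum_{i\in G}g_i,\ f_G-\bar f\Big\rangle\le\sqrt{2j}\,\sigma. \tag{8}$$
Since $\mathbb E_\nu\|u_G-\bar u\|^2\le\eta^2$ and $\sqrt j\le\eta\lambda n$, we get $\sigma^2\le\eta^2+\sqrt2\,\eta\sigma$. Thus $\sigma\le2\eta$, and $\|f_G-\bar f\|\le3\eta$ with $\nu$-probability at least $1/2$.

Let $W:=\{i:\varphi_i(\bar f)>3a/4\}$. Whenever $\|f_G-\bar f\|\le3\eta$, we have $|\varphi_i(f_G)-\varphi_i(\bar f)|\le a/4$ for all $i$. For such $G$ it follows that $|G\cap W|\ge m$ and $|W|\le Y(G)$. Therefore $\sum_{i\in W}q_i\ge m/2$ and $e^\tau|W|/b\le m/4\le\tau m/4$. Inserting these bounds in (6) proves (7).

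Let $X':=X\,\mathbf 1\{X\ge4e^\tau Y/b\}$. By (7), $\mu(X'=m)\le\mathcal Ne^{-\tau m/8}$ for $m\ge1$. Consequently
$$\mathbb E_\mu e^{\tau X'/16}\le1+\mathcal N\sum_{m\ge1}e^{-m/16}\le17\mathcal N.$$
Jensen's inequality gives $\mathbb E_\mu X'\le16\Phi(a)/\tau$. Finally, $X\le X'+4e^\tau Y/b$. □

With $\tau=1$, this lemma would prove the theorem up to logarithms. To remove them we need $\tau$ of order $\log(1/\varepsilon)$, and hence test functions that are very rarely large on $V$. We obtain such functions by linearizing a second time, at the minimizer $f_V$ of the enlarged sample. Put $\Gamma:=\Delta+6\varepsilon$.

**Lemma 3.3** *We have*
$$\mathbb E\Big[\sum_{i\le N}D^V_{z_i}(f_G)+\lambda N\|s_G-s_V\|^2\Big]\le j\,\Gamma.$$

*Proof* By (1), the expression in brackets is at most $N(\mathcal R_{V,\lambda}(f_G)-\mathcal R_{V,\lambda}(f_V))$. The indices outside $G$ contribute a nonpositive amount, because $f_G$ minimizes $\mathcal R_{V\setminus G,\lambda}$. Since $f_V$ depends only on the empirical measure of $V$, exchangeability shows that the indices in $G$ contribute
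$$j\big(\mathbb E\,\mathcal R_{P,\lambda}(\hat A_T)-\mathbb E\,\mathcal R_{V,\lambda}(f_V)\big)$$
in expectation. This is at most $j\Gamma$ by (1) and (3). □

The remainder $\ell_i:=D_{z_i}-D^V_{z_i}$ is an affine function. It depends only on $V$, its gradient has norm at most 2, and $\ell_i\le D_{z_i}$. We treat it by symmetrization and the perceptron covering argument (Novikoff 1962; Zhang 2002).

**Lemma 3.4** *If $d\le j\le n$ and $a>0$, then*
$$\frac1j\,\mathbb E\,|\{i\in G:\ell_i(f_G)>a/2\}|\le4\hat p(a/4)+\frac{3+3d\log(2ej/d)}j+\frac{768\,\Gamma\log(8j)}{\lambda na^2}.$$

*Proof* Form $G'$ by choosing in each block, uniformly and independently, an index outside $G$. Put $\Pi:=G\cup G'$. Given $V$ and $\Pi$, independent fair coins decide which index of each pair belongs to $G$.

Let $h_i$ be the $H$-component of the gradient of $\ell_i$. For $k\ge0$, let $\mathcal W_k$ be the family of sets
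$$\{i\in\Pi:\ell_i(u,s_V+t)>3a/8\}, \tag{9}$$
where $u\in\mathbb R^d$ and $t$ is a sum of $k$ vectors of the form $\pm(a/32)h_i$ with $i\in\Pi$. This family depends only on $V$ and $\Pi$. For fixed $t$, the sets (9) are the positivity sets of a translate of a function space of dimension at most $d$. They therefore have VC dimension at most $d$ (Dudley 1978). By Sauer's (1972) lemma,
$$|\mathcal W_k|\le(4j)^k(2ej/d)^d.$$

Put $\gamma:=\log(3/2)$. For fixed $W\subset\Pi$, the conditional expectation of $\exp(\gamma|W\cap G|-2\gamma|W\cap G'|)$ is at most one. Indeed, each pair contributes a factor $1$, $2/3$ or $(3/2+4/9)/2$. Put
$$\omega_k:=\log2+d\log(2ej/d)+k\log(8j),$$
so that $\sum_k|\mathcal W_k|e^{-\omega_k}\le1$. Summing the exponential moments with weights $e^{-\omega_k}$ and applying Jensen's inequality gives
$$\mathbb E|W\cap G|\le2\,\mathbb E|W\cap G'|+3\,\mathbb E\omega_k \tag{10}$$
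for any random choice of $k$ and $W\in\mathcal W_k$.

We make this choice as follows. Start with $t=0$. While some $i\in\Pi$ satisfies $|\langle h_i,s_G-s_V-t\rangle|>a/8$, add $\pm(a/32)h_i$ to $t$, with the sign of this inner product. Each step lowers $\|s_G-s_V-t\|^2$ by at least $a^2/256$. The procedure therefore stops after $k\le256\|s_G-s_V\|^2/a^2$ steps, and Lemma 3.3 gives
$$\mathbb Ek\le\frac{256\,j\Gamma}{\lambda na^2}.$$

Let $W$ be the set (9) for this $t$ and $u=u_G$. It contains every $i\in\Pi$ with $\ell_i(f_G)>a/2$, and each $i\in W$ satisfies $D_{z_i}(f_G)\ge\ell_i(f_G)>a/4$. Given $V$ and $G$, an index outside $G$ belongs to $G'$ with probability at most $1/(b-1)\le2j/n$. Thus $\mathbb E|W\cap G'|\le2j\hat p(a/4)$, and (10) proves the lemma. □

We return to the integral (4). Let $K\ge48$ and $\varepsilon_0\le K^{-8}$ be universal constants to be chosen below. Put $a_1:=\varepsilon^{7/8}$ if $\varepsilon\le\varepsilon_0$, and $a_1:=K\varepsilon$ otherwise. In both cases $a_1\ge K\varepsilon$. The interval $[0,K\varepsilon]$ contributes at most $K\varepsilon$ to $\Delta$.

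*Thresholds between $K\varepsilon$ and $a_1$.* We may assume $\varepsilon\le\varepsilon_0$. Write $a=x\varepsilon$ with $K\le x\le\varepsilon^{-1/8}$, and choose
$$j:=\lfloor d(x/48)^2\rfloor,\qquad\tau:=\tfrac14\log(1/\varepsilon)\ge1.$$
Since $d\le\varepsilon n$ and $\sqrt d\le\varepsilon\lambda n$, we have
$$d\le j\le\varepsilon^{3/4}n,\qquad j\le(a\lambda n/48)^2,\qquad j\ge cdx^2 .$$
Also $e^\tau j/n\le\varepsilon^{1/2}$ and $\Phi(a/2)\le Cd\tau$.

Apply Lemma 3.2 at threshold $a/2$ with $\varphi_i=D^V_{z_i}$. Lemma 3.3 gives $\mathbb EY\le4j\Gamma/a$, so
$$\frac1j\,\mathbb E\,|\{i\in G:D^V_{z_i}(f_G)>a/2\}|\le\frac{16\,\Gamma\varepsilon^{1/2}}a+\frac C{x^2}.$$
If $D_{z_i}(f_G)>a$, then $D^V_{z_i}(f_G)$ or $\ell_i(f_G)$ exceeds $a/2$. We add the bound of Lemma 3.4, using $\lambda na^2\ge\sqrt d\,\varepsilon x^2$ and $\log(8j)\le C\sqrt d\log x$. This yields
$$p(a)\le4\hat p(a/4)+\frac{C\log x}{x^2}+C\Gamma\Big(\frac{\varepsilon^{1/2}}a+\frac{\log x}{\varepsilon x^2}\Big).$$
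By (4),
$$\int_{K\varepsilon}^{a_1}p(a)\,da\le C\varepsilon+C\Gamma\Big(\varepsilon^{1/2}\log\frac1\varepsilon+\frac{1+\log K}K\Big),$$
where $C$ does not depend on $K$ or $\varepsilon_0$. We now fix $K$ large and $\varepsilon_0$ small, so that the last term is at most $\Gamma/4$.

*Thresholds above $a_1$.* Choose
$$j:=\big\lfloor\min\{n/100,\ (a\lambda n/24)^2\}\big\rfloor\ge1.$$
Apply Lemma 3.2 with $\tau=1$ and $\varphi_i=D_{z_i}$. Here $\mathbb EX=jp(a)$ and $\mathbb EY=n\hat p(a/2)+jp(a/2)$. Since $bj\ge n$ and $(\lambda n)^{-2}\le\varepsilon^2/d$,
$$p(a)\le11\hat p(a/2)+0.11\,p(a/2)+C\Phi(a)\Big(\frac1n+\frac{\varepsilon^2}{da^2}\Big).$$
We have $\int_0^{a_{\max}}\Phi(a)\,da\le3a_{\max}+72d\le Cn\varepsilon$. Also
$$\int_{a_1}^\infty\frac{\Phi(a)\,\varepsilon^2}{da^2}\,da\le\frac{\Phi(a_1)\,\varepsilon^2}{da_1}\le C\varepsilon$$
for either definition of $a_1$. Thresholds above $a_1$ therefore contribute at most $C\varepsilon+0.22\Delta$.

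Adding the three ranges gives $\Delta\le C\varepsilon+(\Delta+6\varepsilon)/4+0.22\Delta$. Since $\Delta$ is finite, $\Delta\le C\varepsilon$. □

Both lower bounds follow from the next lemma. Its construction uses Feldman's (2016) maximum over a packing. It also uses the idea of Burla and Livni (2026) that a linear term can record the sample and a convex link can then steer the minimizer. The new ingredient is the division of work: the $d$ free parameters distinguish nearby samples, and the penalized parameters distinguish distant ones.

**Lemma 3.5** *Let $d\le n$ and $\lambda_0\ge n^{-1/2}$. There is a convex problem with $d$ free parameters, finite $Z$, $\dim H\le Cn$, $\mathcal F=\mathcal U\times H$ and a $\frac12$-Lipschitz loss, with the following property. With probability at least $1/8$ there is a point $(u_T,s_T)$ such that $\|s_T\|\le1/2$,*
$$A_{T,\lambda}=\{(u_T,s_T)\}\qquad\text{for all }0<\lambda\le\lambda_0,$$
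*and*
$$\mathcal R_{L,P}(u_T,s_T)-\mathcal R_{L,P}(0,s_T)\ge c\,\varepsilon(n,d,\lambda_0). \tag{11}$$

*Proof* It suffices to give one problem for each of the three terms of $\varepsilon(n,d,\lambda_0)$.

*The term $1/\sqrt n$.* Take $Z=\{-1,1\}$, $\mathbb Ez=1/(8\sqrt n)$ and $L((u,s),z)=zu_1/2$. For fair signs the event $\sum_iz_i<0$ has probability at least $1/4$. By Pinsker's inequality it has probability at least $1/8$ under $P^n$. On this event the unique minimizer has $u=(1,0,\dots,0)$ and $s=0$, and the left side of (11) equals $1/(16\sqrt n)$.

If $d\le4$, the other two terms are at most $4/\sqrt n$. We may therefore assume $d\ge5$.

*A common construction.* Let $Z=\{0,1,\dots,m\}$ and $\theta:=10\lambda_0$. For the count vector $w\in\mathbb N_0^{m+1}$ of an $n$-sample put
$$e_w:=w/\|w\|,\qquad S(w):=\{i\ge1:w_i>0\}.$$
Suppose we are given a set $\mathcal C$ of count vectors, numbers $0<\alpha<1$ and $0\le r\le1/16$ with $2\theta r\le1/8$, and unit vectors $u_S\in\mathbb R^d$ and $\kappa_S\in\mathbb R^{m'}$ for $S\subset\{1,\dots,m\}$. Assume that
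$$1-\langle u_S,u_{S'}\rangle+r\big(1-\langle\kappa_S,\kappa_{S'}\rangle\big)\ge\alpha,\qquad S\ne S', \tag{12}$$
$$1-\langle e_w,e_{w'}\rangle\ge32\,\theta^2nr^2\big(1-\langle\kappa_{S(w)},\kappa_{S(w')}\rangle\big),\qquad w,w'\in\mathcal C. \tag{13}$$

Write $s=(x,y)\in\mathbb R^{m+1}\times\mathbb R^{m'}$ and put $\rho:=1/(4\theta\sqrt n)$. For a small $\delta\in(0,1/4]$ define
$$h_w(u,x,y):=\frac{\langle e_w,x\rangle}{2\sqrt n}-2\theta r\langle\kappa_{S(w)},y\rangle-\delta\langle u_{S(w)},u\rangle,$$
$$g_z(u,y):=\max_{S\not\ni z}\big(\langle u_S,u\rangle-1+\langle\kappa_S,y\rangle-r+\alpha\big)_+\quad(z\ge1),\qquad g_0:=0,$$
$$L_0((u,x,y),z):=-x_z+(\|x\|-\rho)_++(\|y\|-r)_++\max_{w\in\mathcal C}h_w(u,x,y)+g_z(u,y).$$
The loss $L_0$ is convex and 5-Lipschitz. We take $L:=L_0/10$.

Fix $w\in\mathcal C$, and put $S:=S(w)$ and $f_w:=(u_S,\rho e_w,r\kappa_S)$. The $H$-component of $f_w$ has norm at most $1/2$. For $w'\in\mathcal C\setminus\{w\}$, condition (13) gives
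$$h_w(f_w)-h_{w'}(f_w)\ge\frac{1-\langle e_w,e_{w'}\rangle}{16\,\theta n}-2\delta.$$
Distinct count vectors have distinct directions, and there are finitely many of them. Hence for small $\delta$ all these differences are nonnegative. By (12), $g_z$ vanishes at $f_w$ for $z\in S$, and it is at least $\alpha$ for $z\in\{1,\dots,m\}\setminus S$.

Let $T$ have count vector $w$, let $0<\lambda\le\lambda_0$, and put $\lambda':=10\lambda\le\theta$. Then $10\,\mathcal R_{T,\lambda}(u,x,y)$ is bounded below by
$$\big[-\phi\langle e_w,x\rangle+(\|x\|-\rho)_++\lambda'\|x\|^2\big]+\big[-2\theta r\langle\kappa_S,y\rangle+(\|y\|-r)_++\lambda'\|y\|^2\big]-\delta\langle u_S,u\rangle,$$
with equality at $f_w$. Here $\phi:=\|w\|/n-1/(2\sqrt n)$.

Since $\sqrt n\le\|w\|\le n$, we have $2\lambda'\rho\le\phi\le1$. Thus the first bracket has its unique minimum at $\rho e_w$. Likewise $2\lambda'r\le2\theta r\le1$, so the second has its unique minimum at $r\kappa_S$. The last term has its unique minimum on $\mathcal U$ at $u_S$. Therefore $A_{T,\lambda}=\{f_w\}$.

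Replacing $u_S$ by $0$ makes every $g_z$ vanish, and raises $\max_{w'}h_{w'}$ by at most $\delta$. The left side of (11) is therefore at least
$$\tfrac1{10}\big(\alpha\,P(\{1,\dots,m\}\setminus S)-\delta\big), \tag{14}$$
and $\delta$ may be taken arbitrarily small.

Below we use that the unit sphere of $\mathbb R^d$ contains at least $t^{-(d-1)}$ points with mutual distances at least $t$, for $0<t<1$. To see this, take a maximal $t$-separated subset of the unit ball of $\mathbb R^{d-1}$, compare volumes, and lift it to a hemisphere.

*The term $d/n$.* Take $m=d-1$, give each $i\ge1$ probability $1/(4n)$, and put the remaining mass on $0$. Take $r=0$, $\alpha=1/8$ and $\kappa_S=1\in\mathbb R$. Choose the $2^m$ vectors $u_S$ at mutual distances at least $1/2$. Then (12) and (13) hold.

Let $\mathcal C:=\{w:|S(w)|\le m/2\}$. Since $\mathbb E|S(w)|\le m/4$, this set has probability at least $1/2$. On it, $\alpha P(\{1,\dots,m\}\setminus S)\ge m/(64n)$, so (14) is at least $cd/n$.

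*The term $\sqrt d/(\lambda_0n)$.* Take $m=2n$, let $P$ be uniform on $\{1,\dots,m\}$, and put
$$k:=\lfloor(d-1)/4\rfloor,\qquad r:=\frac{\sqrt k}{16\,\theta n}\le\frac1{16}\sqrt{\frac kn},\qquad\alpha:=\frac r2 .$$
Let $\mathcal C:=\{w:\|w\|^2\le2n\}$. The variable $\|w\|^2-n$ is nonnegative and has mean at most $n/2$. Hence $\mathcal C$ has probability at least $1/2$.

Color the subsets of $\{1,\dots,m\}$ greedily so that $S$ and $S'$ receive different colors whenever $1\le|S\triangle S'|\le k$. The number of colors needed is at most
$$\sum_{i\le k}\binom mi\le\Big(\frac{2en}k\Big)^k\le r^{-2k}\le r^{-(d-1)/2}.$$
We can thus assign unit vectors to the colors with mutual distances at least $\sqrt r$. Let $u_S$ be the vector assigned to the color of $S$. Then (12) holds when $|S\triangle S'|\le k$.

Next we choose unit vectors $\kappa_S$ in dimension $m'\le Cn$ such that
$$1-\langle\kappa_S,\kappa_{S'}\rangle\le\frac{2|S\triangle S'|}k\ \text{ for all }S,S',\qquad1-\langle\kappa_S,\kappa_{S'}\rangle\ge\frac12\ \text{ if }|S\triangle S'|>k. \tag{15}$$
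Tensor products of two planar unit vectors with inner product $e^{-1/k}$ give unit vectors with inner products $e^{-|S\triangle S'|/k}$. Their squared distances are at most $2|S\triangle S'|/k$, and their distances exceed $1.12$ when $|S\triangle S'|>k$.

By the lemma of Johnson and Lindenstrauss (1984), a linear map into dimension $Cm$ preserves the norms and mutual distances of these $2^m$ vectors up to factors in $[0.99,1.01]$. Normalizing the images expands distances by a factor of at most $1/0.99$ and moves each image by at most $0.01$. This gives (15).

The second part of (15) proves (12) in the remaining case. For $w,w'\in\mathcal C$, each index of $S(w)\triangle S(w')$ contributes at least $1/(2n)$ to $\|e_w-e_{w'}\|^2$. Hence
$$1-\langle e_w,e_{w'}\rangle\ge\frac{|S(w)\triangle S(w')|}{4n}.$$
Since $32\theta^2nr^2=k/(8n)$, the first part of (15) proves (13). Finally $|S|\le n=m/2$, so (14) is at least $cr\ge c\sqrt d/(\lambda_0n)$. □

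*Proof of Theorem 2.3* Apply Lemma 3.5 with $\lambda_0=\lambda$. On the event of the lemma the unique minimizer lies in $\mathcal U\times B_H$, so it is the same for both choices of $\mathcal F$. The points $(u_T,s_T)$ and $(0,s_T)$ have the same penalty. By (11), the excess regularized risk is at least $c\,\varepsilon(n,d,\lambda)$ on this event, and it is nonnegative elsewhere. □

*Proof of Theorem 2.5* We have $n^{-1/2}\le\lambda_*\le1$ and $\lambda_*\le\varepsilon(n,d,\lambda_*)\le3\lambda_*$. On $\mathcal U\times B_H$ the penalty lies between $0$ and $\lambda_*$, so (i) follows from Theorem 2.2.

For (ii), take the problem of Lemma 3.5 with $\lambda_0=\lambda_*$. Add one penalized coordinate $v$, and add $(\lambda_*/2)|v-\frac12|$ to the loss, which remains 1-Lipschitz. Consider a sample in the event of the lemma.

Without the constraint $B_H$, the minimization separates, and $v=\min\{1/2,\lambda_*/(4\lambda)\}$. Adding the optimality inequalities for two values of $\lambda$ shows that $\|s\|$ is nonincreasing in $\lambda$. Hence $\|s\|\le1/2$ for all $\lambda>0$, and imposing the constraint does not change the minimizers.

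If $\lambda\le\lambda_*$, then by (11) replacing $u$ by $0$ lowers the risk by at least $c\lambda_*$. If $\lambda>\lambda_*$, then $v\le1/4$, and replacing $v$ by $1/2$ lowers the risk by at least $\lambda_*/8$. Both comparison points lie in $\mathcal F$. □

## 4 Discussion

The factor $\sqrt d$ enters the two bounds for the same reason. Uniform stability allows $j$ deleted points to move the solution by $j/(\lambda n)$. Inequality (8) shows that when the unpenalized parameters are confined to a small ball and the deletions are weakly correlated, the typical movement is only $\sqrt j/(\lambda n)$. Conversely, $d$ unpenalized parameters can store a coloring that separates samples differing in up to about $d$ points. The penalized parameters then need to separate only samples that differ in more points, and they can do so at distance $\sqrt d/(\lambda n)$.

Several questions remain. Theorem 2.2 holds for every $\lambda$, but we match it only for $\lambda\ge n^{-1/2}$. Theorem 2.5 shows that smaller values cannot improve the tuned rate. Their exact worst-case rate on bounded domains is not determined here, and Burla and Livni (2026) pose that question even without free parameters. Our upper bound is in expectation and concerns exact minimizers, so the optimal dependence on a confidence level and on an optimization error is also open. Finally, the losses in Lemma 3.5 are nonsmooth, and we do not know whether the interaction term persists for smooth losses.

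## References

Anari, N., Liu, K., & Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. In *Symposium on Foundations of Computer Science*.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, *2*, 499–526.

Bousquet, O., Klochkov, Y., & Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory* (pp. 610–626).

Burla, T., & Livni, R. (2026). All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.

Carmon, D., Livni, R., & Yehudayoff, A. (2024). The sample complexity of ERMs in stochastic convex optimization. In *Artificial Intelligence and Statistics*. arXiv:2311.05398.

De Vito, E., Rosasco, L., Caponnetto, A., Piana, M., & Verri, A. (2004). Some properties of regularized kernel methods. *Journal of Machine Learning Research*, *5*, 1363–1390.

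Dewasurendra, P. (2026). The sharp tail of uniform stability. arXiv:2608.24098.

Dudley, R.M. (1978). Central limit theorems for empirical measures. *Annals of Probability*, *6*, 899–929.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, *176*, 737–755.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *Advances in Neural Information Processing Systems 29*.

Feldman, V., & Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*.

Foster, D.J., Greenberg, S., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2019). Hypothesis set stability and generalization. In *Advances in Neural Information Processing Systems 32*.

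Friedman, J., & Wigderson, A. (1995). On the second eigenvalue of hypergraphs. *Combinatorica*, *15*, 43–65.

Hush, D., Scovel, C., & Steinwart, I. (2007). Stability of unstable learning algorithms. *Machine Learning*, *67*, 197–206.

Johnson, W.B., & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, *26*, 189–206.

Nguyen-Cung, T., & Nguyen, B.T. (2026a). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Nguyen-Cung, T., & Nguyen, B.T. (2026b). Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.

Novikoff, A.B.J. (1962). On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata* (pp. 615–622).

Sauer, N. (1972). On the density of families of sets. *Journal of Combinatorial Theory, Series A*, *13*, 145–147.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. (2009). Stochastic convex optimization. In *Conference on Learning Theory*.

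Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, *2*, 527–550.
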